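# The Exact Confidence-Dependent Risk of Active Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning for misspecified linear regression with random design. Sabato and Munos (2014) bound the excess loss after $m$ labels, with probability $1-\delta$, by $C\rho\log(1/\delta)/m+O(m^{-6/5})$, where $\rho$ is an oracle risk. We show that this leading term can be too large by an unbounded factor, and we find the optimal one. Under the same assumptions, we replace $\rho\log(1/\delta)$ by $\rho+\kappa\log(1/\delta)$, where $\kappa\le\rho$ can be smaller by a factor of the dimension, and we reduce the remainder to $O(m^{-2})$. This follows from a finite sample oracle inequality whose leading term is a Gaussian quantile, with a constant arbitrarily close to one. The same algorithm removes the contribution of misspecification. A lower bound for all adaptive learners shows that the resulting constant is exactly the local minimax one, at every distribution in the model and every $\delta\le 1/2$.

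## 1 Introduction

An active learner for linear regression has free access to unlabeled examples and pays for each label it requests. With $m$ labels, the excess squared loss is in general of order $1/m$, as in passive learning. The benefit of choosing the examples lies in the distribution-dependent coefficient of $1/m$. This paper determines the best coefficient that can be guaranteed with probability $1-\delta$.

Sabato and Munos (2014) partition the domain into strata and learn how to divide the labels among them. Their coefficient is $C\rho_{\mathcal A}\log(1/\delta)$, where $\rho_{\mathcal A}$ is the smallest trace of an error covariance over all allocations. They ask whether their rates are the best possible, and whether dynamic allocation can help.

Their coefficient can be improved for two reasons. First, high-probability error depends on the operator norm of the covariance as well as its trace. The best allocation therefore depends on $\delta$, and the trace-optimal allocation can lose a factor $\sqrt d$. Second, the error due to misspecification can be removed using unlabeled data. We give a three-stage learner that exploits both facts, and prove a finite sample guarantee for it. Its coefficient approaches a quantity $q^\star$ that no adaptive learner can improve. For whitened examples with conditional label variance $\sigma^2(x)$,
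$$
q^\star\asymp \big(\mathbb E[\sigma(X)\|X\|]\big)^2+\log(1/\delta)\sup_{\|u\|=1}\big(\mathbb E[\sigma(X)|u^\top X|]\big)^2 .
$$

Several lines of work are related. Chaudhuri et al. (2015, 2017) and Fontaine et al. (2021) learn good designs in well-specified models. For arbitrary labels, Chen and Price (2019) obtain the worst-case optimal label complexity $O(d/\epsilon)$ for relative error $\epsilon$; see also Dereziński et al. (2019) and Gajjar et al. (2026). Such worst-case bounds need no boundedness assumption, but do not adapt to where the noise lies. Carpentier et al. (2015) analyze adaptive stratification for a scalar integral. Active inference combines learned sampling probabilities with control variates, and has asymptotic guarantees (Zrnic and Candès, 2024; Kluger and Bates, 2026). Armstrong (2022) proves asymptotic efficiency bounds for a scalar parameter under arbitrary adaptive designs. In the passive setting, bounds combining trace and operator norm are central to Lugosi and Mendelson (2019), and El Hanchi et al. (2024) compute the exact minimax quantile risk of regression with independent Gaussian noise. Our criterion is a relative of the distance optimality criterion for Gaussian linear models (Liski et al., 1999). To our knowledge, the optimal confidence-dependent coefficient for misspecified active regression has not previously been identified or attained.

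**Outline.** Section 2 gives the setting. Section 3 defines the new oracle risk, and Section 4 its stratified version. Section 5 presents the algorithm and the main result, Theorem 5.1. Section 6 proves optimality. Three technical lemmas are proved in the appendices.

## 2 Setting and Preliminaries

Let $(X,Y)\sim D$ on $\mathbb R^d\times\mathbb R$. Let $L(w)=\mathbb E(X^\top w-Y)^2$, with minimizer $w_\star$ and minimum $L_\star$. As in Sabato and Munos (2014), the learner has free access to the marginal $D_X$: it can compute expectations under $D_X$ and draw from reweightings of it. We whiten the examples, so that $\mathbb E[XX^\top]=I$. Then $w_\star=\mathbb E[XY]$ and $L(w)-L_\star=\|w-w_\star\|^2$. The residual $r=Y-X^\top w_\star$ has $\mathbb E[Xr]=0$. We keep their assumption that, almost surely,
$$
|r|\le b\|X\|. \tag{B}
$$

Throughout, $\delta\in(0,1/2]$ and $\ell=\log(1/\delta)$. The letters $C,c$ denote positive universal constants that may change from line to line, and $\asymp$ is equality up to such constants. For matrices, $\|\cdot\|$ is the operator norm. For $\epsilon\in(0,1]$ we have $1-\delta^\epsilon\ge1-2^{-\epsilon}\ge\epsilon/2$, so
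$$
\delta^{1+\epsilon}+\epsilon\delta/2\le\delta. \tag{1}
$$

We use the following known results. Here $G_V\sim N(0,V)$.

- **Matrix Chernoff and Bernstein** (Tropp, 2012). Let $\bar M$ be the average of $n$ i.i.d. positive semidefinite $d\times d$ matrices with mean $V$ and norm at most $B$. If $V=I$, then $\mathbb P[\lambda_{\min}(\bar M)\le1-\epsilon]\le de^{-\epsilon^2n/(2B)}$. In general, $\|\bar M-V\|\le C(\sqrt{B\|V\|x/n}+Bx/n)$ with probability at least $1-2de^{-x}$.
- **Hanson–Wright** (Rudelson and Vershynin, 2013). For symmetric $A$ and $g\sim N(0,I)$, we have $|g^\top Ag-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$.
- **S-inequality** (Latała and Oleszkiewicz, 1999). If $g\sim N(0,1)$ and $\mathbb P[\|G_V\|\le u]=\mathbb P[|g|\le z]$, then $\mathbb P[\|G_V\|\le su]\ge\mathbb P[|g|\le sz]$ for $s\ge1$.
- **Anderson's inequality** (Anderson, 1955). For every vector $v$, $\mathbb P[\|G_V-v\|\le u]\le\mathbb P[\|G_V\|\le u]$.

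We measure a covariance matrix by the quantile
$$
q(V)=\min\{t\ge0:\ \mathbb P[\|G_V\|^2>t]\le\delta\}.
$$
A second-moment matrix with infinite trace is assigned $q=\infty$. The next lemma is proved in Appendix A.

**Lemma 2.1.** Let $V,V'\succeq0$ and $\epsilon\in(0,1]$.

(a) $q(aV)=aq(V)$ for $a>0$, and $V\preceq V'$ implies $q(V)\le q(V')$.

(b) $\mathbb P[\|G_V\|>su]\le\mathbb P[\|G_V\|>u]^s$ for $u>0$ and $s\ge1$.

(c) $c(\operatorname{tr}V+\ell\|V\|)\le q(V)\le3(\operatorname{tr}V+\ell\|V\|)$.

(d) For square-integrable random vectors $Z,Z'$ on a common space,
$$q(\mathbb E ZZ^\top)\le(1+C\epsilon)\,q(\mathbb E Z'Z'^\top)+C\epsilon^{-2}\ell\,\mathbb E\|Z-Z'\|^2.$$

(e) If $\ell\|V-V'\|\le\gamma$ and $|\operatorname{tr}(V-V')|\le\gamma$, then $q(V)\le(1+C\epsilon)q(V')+C\epsilon^{-2}\gamma$. In particular, $q$ is continuous.

## 3 A Confidence-Dependent Oracle Bound

A *design* is a function $\phi\ge0$ with $\mathbb E\phi(X)=1$ and $\phi(x)>0$ for $x\ne0$. To sample from $\phi$ is to draw $X$ from $\phi\,dD_X$ and request its label. Weighted terms with $X=0$ are read as zero. The *leverage design* is $\phi_0(x)=\|x\|^2/d$. We write $\phi^\epsilon=(1-\epsilon)\phi+\epsilon\phi_0$, so that
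$$
\|x\|^2/\phi^\epsilon(x)\le d/\epsilon. \tag{2}
$$

An *offset* is a function $f\in L^2(D_X)$, intended as a prediction of the residual. Given $n$ samples from $\phi$, let $\hat\Sigma=\frac1n\sum_jX_jX_j^\top/\phi(X_j)$ and
$$
\mathrm{WLS}(\phi,f,n)=\hat\Sigma^{-1}\Big(\frac1n\sum_{j=1}^n\frac{X_j(Y_j-f(X_j))}{\phi(X_j)}+\mathbb E[Xf(X)]\Big).
$$
The output is $0$ if $\hat\Sigma$ is singular. This is a form of augmented inverse probability weighting (Robins et al., 1994). Put $Z_j=X_j(r_j-f(X_j))/\phi(X_j)$. Since $\mathbb EZ_j=-\mathbb E[Xf(X)]$, for invertible $\hat\Sigma$ we have
$$
\mathrm{WLS}(\phi,f,n)-w_\star=\hat\Sigma^{-1}S,\qquad S=\frac1n\sum_j(Z_j-\mathbb EZ_j). \tag{3}
$$
Moreover $\mathbb E[SS^\top]\preceq V(\phi,f)/n$, where
$$
V(\phi,f)=\mathbb E\big[XX^\top(r-f(X))^2/\phi(X)\big].
$$

The following lemma, proved in Appendix B, compares $S$ with a Gaussian. Its bound is free of the dimension and of any nondegeneracy condition on $V$, and its additional term is only logarithmic in $1/\delta$.

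**Lemma 3.1.** There is a universal $C_0$ with the following property. Let $S$ be a sum of i.i.d. centered vectors of norm at most $\tau$, with $\mathbb E[SS^\top]\preceq V$. For every $\epsilon\in(0,1]$,
$$
\mathbb P\Big[\|S\|>(1+6\epsilon)\max\big\{\sqrt{q(V)},\ C_0\tau\ell/\epsilon^5\big\}\Big]\le\delta^{1+\epsilon}.
$$

We therefore call $q(V(\phi,f))$ the *risk* of $(\phi,f)$. Let $f^\star(x)=\mathbb E[r\mid X=x]$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. Since $V(\phi,f)\succeq V(\phi,f^\star)$, the *oracle risk* is
$$
q^\star(D):=\inf_{\phi,f}q(V(\phi,f))=\inf_\phi q\big(\mathbb E[\sigma^2(X)XX^\top/\phi(X)]\big).
$$
Such infima have a closed form up to constants. The proof, in Appendix C, is the change-of-density argument behind the little Grothendieck theorem (see Pisier, 2012).

**Lemma 3.2.** Let $M$ be a random positive semidefinite matrix. Put
$$\rho=\big(\mathbb E\sqrt{\operatorname{tr}M}\big)^2,\qquad \kappa=\sup_{\|u\|=1}\big(\mathbb E\sqrt{u^\top Mu}\big)^2,$$
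and suppose $\rho<\infty$. With the infimum over positive random variables $\phi$ of mean one on the same space,
$$
c(\rho+\ell\kappa)\le\inf_\phi q(\mathbb E[M/\phi])\le10(\rho+\ell\kappa).
$$

Taking $M=\sigma^2(X)XX^\top$ gives the formula in the introduction. By Cauchy–Schwarz, it follows that $q^\star\le10(d+\ell)\,\mathbb E\sigma^2(X)\le10(d+\ell)L_\star$.

## 4 The Oracle Bound with Strata

Let $\mathcal A=\{A_1,\dots,A_K\}$ be a partition with $p_i=\mathbb P[X\in A_i]>0$. Let $M_i=\mathbb E[XX^\top r^2\mid X\in A_i]$, assumed finite, and define
$$
\rho_{\mathcal A}=\Big(\sum_ip_i\sqrt{\operatorname{tr}M_i}\Big)^2,\qquad
\kappa_{\mathcal A}=\sup_{\|u\|=1}\Big(\sum_ip_i\sqrt{u^\top M_iu}\Big)^2\le\rho_{\mathcal A}.
$$
The main theorem of Sabato and Munos (2014) states that, once $m$ is at least of order $(\ell d\log d)^{5/4}$, with probability $1-\delta$,
$$
L(\hat w)-L_\star\le C\rho_{\mathcal A}\,\ell/m+O(m^{-6/5}). \tag{4}
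$$
The last term depends on $b,d,K,\delta,\rho_{\mathcal A}$ and $\mathbb E\|X\|^4$.

For a positive probability vector $\alpha$, let $\phi_\alpha=\alpha_i/p_i$ on $A_i$. Lemma 3.2, applied on $\{1,\dots,K\}$, gives
$$
q_{\mathcal A}:=\inf_\alpha q(V(\phi_\alpha,0))\asymp\rho_{\mathcal A}+\ell\kappa_{\mathcal A}. \tag{5}
$$
Define $q^{\rm lin}_{\mathcal A}\le q_{\mathcal A}$ by minimizing also over offsets of the form $f(x)=x^\top u_i$ on $A_i$, with $\|u_i\|\le b$.

Finitely many allocations suffice. Let $T=K+\lceil K/\epsilon\rceil$, and let $\Phi_\epsilon$ consist of the $\phi_\alpha$ for which every $T\alpha_i$ is a positive integer. Then
$$\log|\Phi_\epsilon|\le K\log(eT/K)\le CK/\epsilon.$$
For any $\alpha$, the integers $\lfloor(T-K)\alpha_i\rfloor+1$ sum to at most $T$. Hence
$$
\text{some }\phi\in\Phi_\epsilon\text{ satisfies }\phi\ge\phi_\alpha/(1+\epsilon). \tag{6}
$$

## 5 An Active Learner for the Quantile Risk

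The algorithm takes any finite set $H$ of pairs $(\phi,f)$ with $|f(x)|\le b\|x\|$. Its three-stage structure, and the use of $\phi_0$ for a pilot estimate, come from Sabato and Munos (2014). The second stage is different: it estimates the full matrix $V$ for each pair and minimizes the corresponding Gaussian quantile.

> **Algorithm 1.** Input: $m,\delta,\epsilon,b,H$. Let $n=\lfloor\epsilon m\rfloor$.
>
> 1. Compute $\hat v=\mathrm{WLS}(\phi_0,0,n)$. Let $\tilde r(x,y)$ be $y-x^\top\hat v$ clipped to $[-b\|x\|,b\|x\|]$.
> 2. Draw $n$ new samples from $\phi_0$. Choose $(\hat\phi,\hat f)\in H$ to minimize $q(\hat V(\phi,f))$, where
> $$\hat V(\phi,f)=\frac1n\sum_{j=1}^n\frac{X_jX_j^\top\,(\tilde r(X_j,Y_j)-f(X_j))^2}{\phi_0(X_j)\,\phi^\epsilon(X_j)}.$$
> 3. Using new samples, return $\hat w=\mathrm{WLS}(\hat\phi^\epsilon,\hat f,m-2n)$.

Let $q_H=\min_{(\phi,f)\in H}q(V(\phi^\epsilon,f))$. By Lemma 2.1(a), $q_H\le(1-\epsilon)^{-1}\min_Hq(V(\phi,f))$.

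**Theorem 5.1.** There are universal constants $\epsilon_0,C>0$ such that the following holds. Assume (B), let $\epsilon\in(0,\epsilon_0]$, and let $m\ge C\epsilon^{-4}d\log(d/\delta)$. Algorithm 1 requests $m$ labels, and with probability at least $1-\delta$,
$$
L(\hat w)-L_\star\le(1+C\epsilon)\frac{q_H}{m}+\frac{C\,b^2d^2\,\ell\,(\log|H|+d+\ell)}{\epsilon^{12}\,m^2}.
$$

**Corollary 5.2.** Under the same conditions, with $H=\Phi_\epsilon\times\{0\}$, with probability at least $1-\delta$,
$$
L(\hat w)-L_\star\le(1+C\epsilon)\frac{q_{\mathcal A}}m+\frac{Cb^2d^2\ell(K+d+\ell)}{\epsilon^{13}m^2}. \tag{7}
$$
In particular, for $\epsilon=\epsilon_0$ and $m\ge Cd\log(d/\delta)$,
$$
L(\hat w)-L_\star\le C\,\frac{\rho_{\mathcal A}+\kappa_{\mathcal A}\log(1/\delta)}m+\frac{Cb^2d^2\ell(K+d+\ell)}{m^2}. \tag{8}
$$
For a suitable larger $H$, (7) holds with $q_{\mathcal A}^{\rm lin}$ in place of $q_{\mathcal A}$ and $Kd\log m$ in place of $K$.

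*Proof.* The first two claims follow from Theorem 5.1, (5) and (6). For the third, pair $\Phi_\epsilon$ with the offsets whose $u_i$ lie in a $(b/m)$-net of the ball of radius $b$. There are at most $(3m)^{Kd}$ of these. By (2) and Lemma 2.1(d), rounding an offset to the net costs a factor $1+C\epsilon$ in the risk and an additive $C\epsilon^{-3}\ell b^2d^2/m^2$, which the remainder absorbs. ∎

Compared with (4), the bound (8) has a leading term that is no larger, up to the universal constant, and can be smaller by a factor of order $\min\{d,\ell\}$. It needs fewer labels to apply. Its remainder is $O(m^{-2})$ and does not involve $\mathbb E\|X\|^4$.

We prove Theorem 5.1 through one lemma for each of the first two stages. Write
$$\Delta=b^2d^2\ell(\log|H|+d+\ell)/m,$$
and assume the conditions of the theorem.

**Lemma 5.3.** With probability at least $1-\epsilon\delta/4$, we have $\|\hat v-w_\star\|^2\le Cb^2d(d+\ell)/(\epsilon^2m)$.

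*Proof.* Let $\ell'=\log(8/(\epsilon\delta))\le C\ell/\epsilon$. The condition on $m$ gives $n\ge8d(\ell'+\log d)$. By matrix Chernoff with $B=d$, we have $\hat\Sigma\succeq I/2$ except with probability $\epsilon\delta/8$.

In (3), the summands of $S$ have norm at most $bd/n$, and $V(\phi_0,0)\preceq b^2dI$. Apply Lemma 3.1 with accuracy parameter $1$, and Lemma 2.1(c), both at confidence $\epsilon\delta/8$. Except with that probability,
$$
\|S\|^2\le C\frac{b^2d(d+\ell')}n+C\frac{b^2d^2\ell'^2}{n^2}\le C\frac{b^2d(d+\ell')}n .
$$
The claim follows from (3) and $n\ge\epsilon m/2$. ∎

**Lemma 5.4.** Condition on a first stage that satisfies the bound of Lemma 5.3. With probability at least $1-\epsilon\delta/8$, the following holds for all $(\phi,f)\in H$, where $V=V(\phi^\epsilon,f)$ and $\hat V=\hat V(\phi,f)$:
$$
q(V)\le(1+C\epsilon)q(\hat V)+C\epsilon^{-8}\Delta,\qquad
q(\hat V)\le(1+C\epsilon)q(V)+C\epsilon^{-8}\Delta .
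$$

*Proof.* Let $\tilde V=\mathbb E[XX^\top(\tilde r-f(X))^2/\phi^\epsilon(X)]$, the conditional mean of $\hat V$.

We first compare $V$ and $\tilde V$. By (B), clipping can only move a value closer to $r$, so $|\tilde r-r|\le|X^\top(\hat v-w_\star)|$. The vectors $X(r-f)/\sqrt{\phi^\epsilon}$ and $X(\tilde r-f)/\sqrt{\phi^\epsilon}$ have second-moment matrices $V$ and $\tilde V$ under $D$. By (2), their mean squared distance is at most $(d/\epsilon)\|\hat v-w_\star\|^2$. Lemma 2.1(d) shows that each of $q(V),q(\tilde V)$ is at most $1+C\epsilon$ times the other, plus $C\epsilon^{-5}\Delta$.

Next we compare $\tilde V$ and $\hat V$. The matrices averaged in $\hat V$ have rank at most one, and their norm and trace are at most $B=4b^2d^2/\epsilon$. Let $x=\log(32d|H|/(\epsilon\delta))$ and $\eta=Bx/n$. Then $\ell\eta\le C\epsilon^{-3}\Delta$. Apply Bernstein's inequality to these matrices and to their traces. With probability at least $1-\epsilon\delta/8$, for all pairs in $H$,
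$$
\|\hat V-\tilde V\|\le C\Big(\sqrt{\eta\|\tilde V\|}+\eta\Big),\qquad
|\operatorname{tr}(\hat V-\tilde V)|\le C\Big(\sqrt{\eta\operatorname{tr}\tilde V}+\eta\Big).
$$
By Lemma 2.1(c), the hypothesis of Lemma 2.1(e) holds with
$$
\gamma=C\Big(\sqrt{\ell\eta\,q(\tilde V)}+\ell\eta\Big)\le\epsilon^3q(\tilde V)+C\epsilon^{-6}\Delta .
$$
Thus each of $q(\hat V),q(\tilde V)$ is at most $1+C\epsilon$ times the other, plus $C\epsilon q(\tilde V)+C\epsilon^{-8}\Delta$. For $\epsilon_0$ small, the term $C\epsilon q(\tilde V)$ can be absorbed. Combining the two comparisons proves the lemma. ∎

*Proof of Theorem 5.1.* On the events of Lemmas 5.3 and 5.4, the choice in Step 2 satisfies
$$
q(V(\hat\phi^\epsilon,\hat f))\le(1+C\epsilon)q_H+C\epsilon^{-8}\Delta. \tag{9}
$$
Condition on the first two stages, and let $N=m-2n\ge(1-2\epsilon)m$. By (2) and matrix Chernoff, the last stage has $\hat\Sigma\succeq(1-\epsilon)I$ except with probability $de^{-\epsilon^3N/(2d)}\le\epsilon\delta/8$.

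In that stage, the summands of $S$ have norm at most $4bd/(\epsilon N)$. By Lemma 3.1, except with probability $\delta^{1+\epsilon}$,
$$
\|S\|^2\le(1+6\epsilon)^2\,\frac{q(V(\hat\phi^\epsilon,\hat f))}{N}+\frac{Cb^2d^2\ell^2}{\epsilon^{12}m^2}. \tag{10}
$$
By (3), $\|\hat w-w_\star\|^2\le(1-\epsilon)^{-2}\|S\|^2$. Substituting (9) in (10) gives the stated bound. The total failure probability is at most $\epsilon\delta/2+\delta^{1+\epsilon}\le\delta$, by (1). ∎

**Computation.** The bound (8) does not require a search over $H$. The function
$$\alpha\mapsto\operatorname{tr}\hat V(\phi_\alpha,0)+\ell\|\hat V(\phi_\alpha,0)\|$$
is convex on the simplex. Minimize it within a factor of two and round as in (6). By Lemma 2.1(c), this solves Step 2 within a universal factor, so (9) holds up to such a factor.

**Very small risks.** The remainder in (4) vanishes with $\rho_{\mathcal A}$, so for a given $m$ and very small $\rho_{\mathcal A}$ it can be below ours. Both guarantees can be had at once. For $\epsilon=\epsilon_0$, define the observable radius $\hat R$ by $\hat R^2=C(q(\hat V(\hat\phi,\hat f))+\Delta)/m$. Lemma 5.4 and (10) give $\|\hat w-w_\star\|\le\hat R$ and $\hat R^2\le C(q_H+\Delta)/m$. Run each of the two algorithms with budget $m/2$ and confidence $\delta/2$, and project the Sabato–Munos output onto the ball of radius $\hat R$ around $\hat w$. Since this ball contains $w_\star$, the result satisfies both (4) and (8), up to universal constants.

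## 6 Optimality among All Active Learners

We begin with an example of the gain. Let $X$ be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$, with each point its own stratum. Given $X=\sqrt d\,e_i$, let $Y=\pm\sqrt d\,s_i$ with a fair sign, where $s_1=1$ and $s_i=d^{-1/2}$ for $i>1$. Then $b=1$ and
$$
V(\phi_\alpha,0)=\operatorname{diag}(s_i^2/\alpha_i),\qquad \rho_{\mathcal A}=\Big(\sum_is_i\Big)^2\asymp d,\qquad\kappa_{\mathcal A}=\sum_is_i^2\le2.
$$
Take $\delta=e^{-d}$. The Sabato–Munos bound is of order $d^2/m+d^4/m^{6/5}$, while (8) is of order $d/m+d^4/m^2$. By Lemma 2.1(c), the passive design has risk of order $d^2$. The trace-optimal design $\alpha_i\propto s_i$ has risk of order $d^{3/2}$. So part of the gain comes from a different allocation, beyond the sharper analysis.

The gain from offsets is also unbounded. If $Y$ is a deterministic nonlinear function of $X$ satisfying (B), then $q^\star=0$, whereas $\rho_{\mathcal A}\ge(\mathbb E[\|X\||r|])^2>0$ for every partition.

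The next theorem shows that $q^\star$ is the exact limit. Let $\mathcal N_\eta(D)$ be the set of distributions $D'$ with marginal $D_X$ and $|dD'/dD-1|\le\eta$. Under $D'$, the excess loss is $\|\hat w-w_\star(D')\|^2$.

**Theorem 6.1.** Fix $D_X$ and $\delta\in(0,1/2]$.

(a) There is a learner, given only $D_X,\delta$ and $m$, with the following property. For every $D$ with marginal $D_X$ that satisfies (B) for some $b$, and every $t>q^\star(D)$, there is $\eta>0$ such that for all large $m$,
$$\sup_{D'\in\mathcal N_\eta(D)}\mathbb P_{D'}\big[\|\hat w-w_\star(D')\|^2>t/m\big]\le\delta.$$

(b) For every such $D$ and every $0<t<q^\star(D)$, there is $R'<\infty$ such that for all large $m$, every randomized adaptive learner that requests at most $m$ labels has
$$\sup_{D'\in\mathcal N_{R'/\sqrt m}(D)}\mathbb P_{D'}\big[\|\hat w-w_\star(D')\|^2>t/m\big]>\delta.$$

Part (a) needs no partition, no smoothness and no knowledge of $b$.

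*Proof of (a).* Choose a countable $L^1(D_X)$-dense set of designs, and form all their mixtures $\phi^\zeta$ with rational $\zeta\in(0,1)$. For each integer $B\ge 1$, choose a countable $L^2(D_X)$-dense subset of $\{f:|f(x)|\le B\|x\|\}$. Enumerate all pairs of such a mixture and such an offset, placing $(\phi_0,0)$ first. Run Algorithm 1 with $b_m=\log m$ and $\epsilon_m=\min\{\epsilon_0,1/\log m\}$. Let $H$ consist of those of the first $m$ pairs that satisfy $|f(x)|\le b_m\|x\|$.

Given $t>q^\star(D)$, choose $\phi$ and then a rational $\zeta$ with $q(V(\phi^\zeta,f^\star))<t$. Since $|f^\star(x)|\le b\|x\|$, we can approximate $\phi$ and $f^\star$ almost surely by sequences from the dense sets, with $B\ge b$ fixed. By (2), the integrands defining $V$ are bounded by a constant times $\|X\|^2$. Dominated convergence and continuity of $q$ give an enumerated pair with risk below $t$. This pair belongs to $H$ for all large $m$.

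For $D'\in\mathcal N_\eta(D)$,
$$\|w_\star(D')-w_\star(D)\|=\|\mathbb E_{D'}[Xr]\|\le\eta bd.$$
So $D'$ satisfies (B) with constant $b(1+\eta d)$. Also, the matrix $V$ of the chosen pair under $D'$ tends to its value under $D$, uniformly as $\eta\to0$. Fix $\eta$ so that its risk is at most some $t'<t$ throughout $\mathcal N_\eta(D)$. Theorem 5.1 then bounds the excess loss by $(t'+o(1))/m$, uniformly on this set. ∎

For (b), we first show that a finite-dimensional family is nearly as hard as the full problem. Assume $q^\star>0$. For $\eta\in(0,1/2]$, split $\{x\neq0:\sigma(x)\ge\eta\|x\|\}$ into finitely many cells, in each of which the directions $x/\|x\|$ are within $\eta$ of one another. Let $B_1,\dots,B_J$ be the cells of positive probability; $J\ge1$ for small $\eta$. Put
$$
v_j=\mathbb E[\sigma(X)X\mathbb 1_{B_j}],\qquad W(\alpha)=\sum_jv_jv_j^\top/\alpha_j .
$$

**Lemma 6.2.** For every $t'<q^\star$ there is $\eta$ such that $q(W(\alpha))\ge t'$ for all positive $\alpha$ with $\sum_j\alpha_j\le1$.

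*Proof.* By monotonicity, assume $\sum_j\alpha_j=1$. Let $c_j=\mathbb E[\sigma(X)\|X\|\mathbb 1_{B_j}]$. The vector $v_j/c_j$ is an average of directions from $B_j$. It is therefore within $\eta$ of each of them, and $\|v_j\|\ge c_j/2$.

Let $\phi(x)=\alpha_j\sigma(x)\|x\|/c_j$ on $B_j$, and $\phi=0$ elsewhere. Then $\phi^\epsilon$ is a design for each $\epsilon\in(0,1)$. On $B_j$, set
$$Z=\frac{\sigma(X)X}{\sqrt{\phi(X)}},\qquad Z'=\frac{\sigma(X)\|X\|}{\sqrt{\phi(X)}}\cdot\frac{v_j}{c_j}.$$
Outside the cells, set $Z=\sigma(X)X/\sqrt{\epsilon\phi_0(X)}$ and $Z'=0$. Then $(1-\epsilon)V(\phi^\epsilon,f^\star)\preceq\mathbb EZZ^\top$ and $\mathbb EZ'Z'^\top=W(\alpha)$. Moreover,
$$
\mathbb E\|Z-Z'\|^2\le\eta^2\sum_j\frac{c_j^2}{\alpha_j}+\frac{\eta^2d^2}\epsilon\le4\eta^2\operatorname{tr}W(\alpha)+\frac{\eta^2d^2}\epsilon.
$$
Lemma 2.1(c,d) yields
$$(1-\epsilon)q^\star\le(1+C\epsilon+C\ell\eta^2\epsilon^{-2})\,q(W(\alpha))+C\ell\eta^2d^2\epsilon^{-3}.$$
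Choose $\epsilon$ small, and then $\eta$ small. ∎

The remaining argument follows the Hájek–Le Cam method, with a martingale likelihood expansion as in Armstrong (2022) and a diffuse prior as in El Hanchi et al. (2024). The information matrix here is random and need not converge, so we bound the posterior separately for each realized allocation.

*Proof of Theorem 6.1(b).* Choose $s>1$, $\epsilon\in(0,1/2]$ and $t'$ with $(1+2\epsilon)s^2t<t'<q^\star$. Take the cells given by Lemma 6.2.

*The family.* On the cells, let $g(x,y)=(y-\mathbb E[Y\mid X=x])/\sigma(x)$. Conditionally on $x$, it has mean zero and variance one, and $|g|\le2b/\eta$. For $h\in\mathbb R^J$, let $dD_h/dD=1+h_jg/\sqrt m$ on $B_j$, and $1$ elsewhere. For $h$ in a bounded set and $m$ large, $D_h$ is a distribution with marginal $D_X$, and
$$w_\star(D_h)=w_\star+Ah/\sqrt m,\qquad A=(v_1,\dots,v_J).$$

We may assume that the learner makes exactly $m$ queries. Append $\lceil\epsilon m/J\rceil$ further queries in each cell, which the learner ignores. For large $m$ there are at most $(1+2\epsilon)m$ queries in all. Let $\mathbb P_h$ be the law of the transcript. Let $n_j$ be the number of queries in $B_j$, and put
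$$
\Gamma=\operatorname{diag}(n_j/m),\qquad U_j=m^{-1/2}\sum_{i:\,x_i\in B_j}g(x_i,y_i),\qquad\hat h=\Gamma^{-1}U.
$$
Then $\Gamma\succeq(\epsilon/J)I$ and $\operatorname{tr}\Gamma\le1+2\epsilon$. By Lemma 6.2, $q(A\Gamma^{-1}A^\top)>s^2t$ for every transcript. Lemma 2.1(b) now gives
$$
\mathbb P\big[\|G_{A\Gamma^{-1}A^\top}\|^2>t\big]\ge\delta':=\delta^{1/s}>\delta, \tag{11}
$$
where $\Gamma$ is held fixed in the probability.

*The likelihood.* The unlabeled examples and the query rule do not depend on $h$. So $\Lambda_h=d\mathbb P_h/d\mathbb P_0=\prod_i(1+a_i)$, where $a_i=h_jg(x_i,y_i)/\sqrt m$ if $x_i\in B_j$, and $a_i=0$ outside the cells. Let $\tilde\Lambda_h=\exp(h^\top U-h^\top\Gamma h/2)$. All estimates that follow are uniform over learners and over $h$ in a bounded set. By Taylor's formula,
$$
\log\Lambda_h-\log\tilde\Lambda_h=-\tfrac12\sum_i\big(a_i^2-\mathbb E_0[a_i^2\mid\text{past},x_i]\big)+O(m^{-1/2}).
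$$
The sum is a martingale with increments $O(1/m)$, so its $L^2$ norm is $O(m^{-1/2})$. Successive conditioning gives $\mathbb E_0\Lambda_h^2=O(1)$, and Hoeffding's lemma gives $\mathbb E_0\tilde\Lambda_h^2\le\mathbb E_0e^{2h^\top U}=O(1)$. Using $|e^x-e^y|\le|x-y|(e^x+e^y)$ and Cauchy–Schwarz,
$$
\mathbb E_0|\Lambda_h-\tilde\Lambda_h|=O(m^{-1/2}). \tag{12}
$$

*Averaging over $h$.* Under $\mathbb P_h$, the conditional mean of $g$ in $B_j$ is $h_j/\sqrt m$, and its second moment is at most $2$ for large $m$. Hence $U-\Gamma h$ is a martingale sum with $\mathbb E_h\|U-\Gamma h\|^2\le4$. For $a>2J/\epsilon$, put $\beta=4J^2/(\epsilon a)^2<1$. Markov's inequality gives
$$
\mathbb P_h[\|\hat h-h\|>a]\le\beta,\qquad\mathbb P[\|G_{\Gamma^{-1}}\|>a]\le\beta. \tag{13}
$$

Let $Q_R=[-R,R]^J$. Let $\mathcal T=\{h:\|\sqrt m(\hat w-w_\star)-Ah\|^2\le t\}$ be the random set of parameters for which the output succeeds. As a function of $h$, $\tilde\Lambda_h$ is proportional to the density of $N(\hat h,\Gamma^{-1})$. By Anderson's inequality and (11), this Gaussian gives $\mathcal T$ mass at most $1-\delta'$. If $\hat h\in Q_{R+a}$, it gives $Q_{R+2a}$ mass at least $1-\beta$. With (12) and (13),
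$$
\begin{aligned}
\int_{Q_R}\mathbb P_h[h\in\mathcal T]\,dh
&\le\beta|Q_R|+\mathbb E_0\Big[\mathbb 1\{\hat h\in Q_{R+a}\}\int_{\mathcal T}\tilde\Lambda_h\,dh\Big]+o(1)\\
&\le\beta|Q_R|+\frac{1-\delta'}{1-\beta}\int_{Q_{R+2a}}\mathbb E_0\tilde\Lambda_h\,dh+o(1).
\end{aligned}
$$
By (12), $\mathbb E_0\tilde\Lambda_h=1+o(1)$. The average success probability over $Q_R$ is thus at most
$$\beta+\frac{1-\delta'}{1-\beta}\Big(1+\frac{2a}R\Big)^J+o(1).$$
Since $\delta'>\delta$, this is below $1-\delta$ if we take $a$, then $R$, then $m$ large enough. Some $h\in Q_R$ therefore has failure probability above $\delta$. Finally, $D_h\in\mathcal N_{R'/\sqrt m}(D)$ with $R'=2bR/\eta$. ∎

## 7 Discussion

At the level of the leading term, Theorems 5.1 and 6.1 answer two questions of Sabato and Munos (2014). Their rate is not the best possible, and the best possible coefficient is $q^\star$. Three stages attain it, so fully dynamic allocation can improve only lower-order terms.

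Several questions remain. Our lower bound is asymptotic in $m$ for each fixed $\delta$, and we do not claim that the remainder in Theorem 5.1, or its power of $\epsilon$, is optimal. The constant $1+C\epsilon$ is obtained by a search over $H$, whereas (8) needs only a convex program. It would also be of interest to find the weakest tail condition that can replace (B).

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.
- A. Carpentier, R. Munos, A. Antos. Adaptive strategy for stratified Monte Carlo sampling. *JMLR*, 2015.
- K. Chaudhuri, P. Jain, N. Natarajan. Active heteroscedastic regression. *ICML*, 2017.
- K. Chaudhuri, S. Kakade, P. Netrapalli, S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. *NIPS*, 2015.
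- X. Chen, E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.
- M. Dereziński, K. Clarkson, M. Mahoney, M. Warmuth. Minimax experimental design. *COLT*, 2019.
- A. El Hanchi, C. Maddison, M. Erdogdu. Minimax linear regression under the quantile risk. *COLT*, 2024.
- X. Fontaine, P. Perrault, M. Valko, V. Perchet. Online A-optimal design and active linear regression. *ICML*, 2021.
- A. Gajjar, S. Kumar, A. Makkar, C. Musco, Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.
- D. Kluger, S. Bates. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933, 2026.
- R. Latała, K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 1999.
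- E. Liski, A. Luoma, A. Zaigraev. Distance optimality design criterion in linear models. *Metrika*, 1999.
- G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.
- G. Pisier. Grothendieck's theorem, past and present. *Bull. AMS*, 2012.
- J. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- A. Röllin. Stein's method in high dimensions with applications. *Ann. IHP Probab. Stat.*, 2013.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- S. Sabato, R. Munos. Active regression by stratification. *NIPS*, 2014. arXiv:1410.5920.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- T. Zrnic, E. Candès. Active statistical inference. *ICML*, 2024.

## A Proof of Lemma 2.1

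Let $g\sim N(0,I)$, so that $\|G_V\|^2$ has the law of $g^\top Vg$. This gives (a). In (b) and (c) we may assume $V\ne0$.

(b) The function $T(z)=\mathbb P[|g_1|>z]$ is log-concave on $[0,\infty)$, with $T(0)=1$. Hence $T(sz)\le T(z)^s$. Apply the S-inequality.

(c) Gaussian concentration gives $\sqrt{q(V)}\le\sqrt{\operatorname{tr}V}+\sqrt{2\ell\|V\|}$, which implies the upper bound. Projecting on a top eigenvector gives $q(V)\ge\|V\|\,(T^{-1}(\delta))^2\ge c\ell\|V\|$. By (b), $\mathbb P[\|G_V\|>s\sqrt{q(V)}]\le2^{-s}$ for $s\ge1$. Integrating gives $\operatorname{tr}V\le Cq(V)$.

(d) Let $V=\mathbb EZZ^\top$ and $V'=\mathbb EZ'Z'^\top$. Let $(G,G')$ be a centered Gaussian vector whose covariance is the second-moment matrix of $(Z,Z')$. By (b), $\|G'\|\le(1+\epsilon)\sqrt{q(V')}$ except with probability $\delta^{1+\epsilon}$. By (c) at confidence $\epsilon\delta/2$, we have $\|G-G'\|^2\le C(\ell/\epsilon)\mathbb E\|Z-Z'\|^2$ except with that probability. Conclude using (1) and $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$.

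(e) Let $E=V-V'$. Then
$$\|E\|_F^2\le\|E\|(\operatorname{tr}V+\operatorname{tr}V')\le(\gamma/\ell)(2\operatorname{tr}V'+\gamma).$$
Apply Hanson–Wright with $x=\log(4/(\epsilon\delta))\le C\ell/\epsilon$, and then (c). Except with probability $\epsilon\delta/2$,
$$
g^\top Eg\le\gamma+C\sqrt{\gamma(\operatorname{tr}V'+\gamma)/\epsilon}+C\gamma/\epsilon\le\epsilon q(V')+C\gamma/\epsilon^2.
$$
By (b), $g^\top V'g\le(1+\epsilon)^2q(V')$ except with probability $\delta^{1+\epsilon}$. Add the two bounds and use (1). ∎

## B Proof of Lemma 3.1

We use Slepian–Stein interpolation (Röllin, 2013; Chernozhukov et al., 2013). The test function is chosen so that its derivatives are bounded by multiples of its own value, which makes the error multiplicative.

Write $S=\sum_{j=1}^n\xi_j$. We may assume $\tau>0$ and $V=\mathbb E[SS^\top]$. Set
$$
t=\max\{\sqrt{q(V)},C_0\tau\ell/\epsilon^5\},\qquad a=\epsilon t,\qquad k=\log\frac2{\epsilon\delta^3},\qquad s=k/a.
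$$
Then $\max\{1,\ell\}\le k\le C\ell\epsilon^{-1/3}$, and $s\tau\le1$ if $C_0$ is large. Define
$$
\nu(x)=\sqrt{\|x\|^2+a^2},\qquad\lambda(z)=\frac1{1+e^{-z}},\qquad\psi(x)=\lambda\big(s(\nu(x)-(1+5\epsilon)t)\big).
$$

*Derivatives.* We have $|\lambda^{(i)}|\le\lambda$ for $i=1,2,3$. The gradient $u(x)=\nabla\nu(x)=x/\nu(x)$ has norm at most one, so $\log\psi$ is $s$-Lipschitz. The Hessian $\nabla^2\nu=(I-uu^\top)/\nu$ has norm at most $1/a$, and $|\nabla^3\nu[y,z,z]|\le3\|y\|\|z\|^2/a^2$. Since $sa\ge1$, the chain rule gives
$$
|\nabla^3\psi(x)[y,z,z]|\le C\psi(x)\|y\|\,P_x(z),\qquad P_x(z):=s^3\langle u(x),z\rangle^2+s^2\|z\|^2/a.
$$
If $\|x'-x\|\le\tau$, then $\psi(x')\le e\psi(x)$ and $\|u(x')-u(x)\|\le\tau/a$. As $s^3\tau^2/a^2\le s^2/a$, also $P_{x'}(z)\le CP_x(z)$. Therefore, for $\|y\|\le\tau$,
$$
\big|(\nabla^2\psi(x+y)-\nabla^2\psi(x))[z,z]\big|\le C\tau\,\psi(x)P_x(z). \tag{14}
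$$

*Interpolation.* Let $G\sim N(0,V)$ be independent of the $\xi_j$. Put $W=\sqrt\theta S+\sqrt{1-\theta}\,G$ and $F(\theta)=\mathbb E\psi(W)$. Let $W_1=W-\sqrt\theta\xi_1$, and let $\xi'$ be an independent copy of $\xi_1$. For $\theta\in(0,1)$, Gaussian integration by parts and symmetry among the summands give
$$
2F'(\theta)=n\,\mathbb E\big[\theta^{-1/2}\langle\nabla\psi(W),\xi_1\rangle-\nabla^2\psi(W)[\xi',\xi']\big].
$$
Since $\mathbb E\langle\nabla\psi(W_1),\xi_1\rangle=0$, the first term has expectation
$$\mathbb E\int_0^1\nabla^2\psi(W_1+v\sqrt\theta\xi_1)[\xi_1,\xi_1]\,dv.$$
Subtract $\mathbb E\nabla^2\psi(W_1)[\xi_1,\xi_1]=\mathbb E\nabla^2\psi(W_1)[\xi',\xi']$ from both terms, and apply (14) at $x=W_1$. Both $\xi_1$ and $\xi'$ are independent of $W_1$ and have covariance $V/n$. Also $\psi(W_1)\le e\psi(W)$. Hence
$$
F'(\theta)\le C\tau\big(s^3\|V\|+s^2\operatorname{tr}V/a\big)F(\theta).
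$$
By Lemma 2.1(c), $\|V\|\le Ct^2/\ell$ and $\operatorname{tr}V\le Ct^2$. For $C_0$ large, the coefficient of $F(\theta)$ is thus at most
$$\frac{C\tau k^3}{\epsilon^3t\ell}\le\frac{C\tau\ell^2}{\epsilon^4t}\le\frac{\epsilon\ell}2.$$
It follows that $\mathbb E\psi(S)\le e^{\epsilon\ell/2}\,\mathbb E\psi(G)$.

*Conclusion.* If $\|x\|\le(1+3\epsilon)t$, then $\psi(x)\le e^{-k}=\epsilon\delta^3/2$. By Lemma 2.1(b) and (1),
$$\mathbb E\psi(G)\le\delta^{1+3\epsilon}+\epsilon\delta^3/2\le\delta^{1+2\epsilon}.$$
If $\|x\|>(1+6\epsilon)t$, then $1/\psi(x)\le1+e^{-k}\le e^{\epsilon\ell/2}$. By Markov's inequality,
$$\mathbb P[\|S\|>(1+6\epsilon)t]\le e^{\epsilon\ell}\delta^{1+2\epsilon}=\delta^{1+\epsilon}.\qquad∎$$

## C Proof of Lemma 3.2

For every $\phi$, Cauchy–Schwarz gives $\operatorname{tr}\mathbb E[M/\phi]\ge\rho$ and $\|\mathbb E[M/\phi]\|\ge\kappa$. The lower bound follows from Lemma 2.1(c).

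For the upper bound, let $\mathcal V$ be the set of symmetric matrices that dominate a finite $\mathbb E[M/\phi]$ for some $\phi$. It is convex, by convexity of $z\mapsto1/z$. For $B\succeq0$, take $\phi$ proportional to $\sqrt{\operatorname{tr}(BM)}+\eta(1+\sqrt{\operatorname{tr}M})$ and let $\eta\to0$. This shows that
$$
\inf_{W\in\mathcal V}\operatorname{tr}(BW)\le\big(\mathbb E\sqrt{\operatorname{tr}(BM)}\big)^2. \tag{15}
$$

Every centered Gaussian vector $G'$ satisfies $\mathbb E\|G'\|\ge\sqrt{2/\pi}\,(\mathbb E\|G'\|^2)^{1/2}$. Indeed, after diagonalizing and scaling, this follows from $(\sum_iw_ig_i^2)^{1/2}\ge\sum_iw_i|g_i|$ for a probability vector $w$. Let $\operatorname{tr}B=1$, and let $G\sim N(0,B)$ be independent of $M$. Applying this inequality to $M^{1/2}G$, conditionally on $M$, gives
$$
\mathbb E\sqrt{\operatorname{tr}(BM)}\le\sqrt{\pi/2}\;\mathbb E\sqrt{G^\top MG}\le\sqrt{\pi\kappa/2}\;\mathbb E\|G\|\le\sqrt{\pi\kappa/2}.
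$$
The set $\{B\succeq0:\operatorname{tr}B=1\}$ is compact and convex. The minimax theorem for the bilinear function $\operatorname{tr}(BW)$, together with (15), gives $\inf_{W\in\mathcal V}\|W\|\le\pi\kappa/2$. Taking $B=I$ in (15) gives $\inf_{W\in\mathcal V}\operatorname{tr}W\le\rho$.

Average two choices of $\phi$ that nearly attain these two bounds. The resulting matrix has trace at most $2\rho$ and norm at most $\pi\kappa$, up to an arbitrarily small error. By Lemma 2.1(c), the infimum in the lemma is at most $6\rho+3\pi\ell\kappa\le10(\rho+\ell\kappa)$. ∎
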